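# HOW FAR A HERMITE SERIES CAN IMPROVE ON THE BEST KERNEL ESTIMATE OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $n$ independent observations are drawn from a square integrable density $f$ on $R^k$. Schwartz [10] estimated $f$ by a truncated Hermite series, and suggested that the chief advantage of this method over the kernel method might appear when $k>1$. This paper determines how large the advantage can be.

The comparison is made at each individual density, in mean integrated square error (MISE). The competitor is the optimal convolution kernel of Watson and Leadbetter [13], whose MISE is denoted by $W_n$. The series may be truncated to any finite lower set of indices, for instance a box, a simplex or a hyperbolic cross. The kernel, the truncation and the coordinates are nonrandom, but may depend on $f$ and $n$. No smoothness is assumed.

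In fixed coordinates, the MISE of the series is shown to be at least $c(f)W_n/(\log n)^{k/2}$, and the power of the logarithm is exact. When the origin and scale may be chosen, a much larger gain is possible. Let $S_n$ be the least MISE over all truncations and affine coordinates. Our main result is
$$W_{n^2}\le C_k\,(S_n+\|f\|^2/n),$$
where $C_k$ depends only on the dimension. Thus, up to a constant factor and a term of order $1/n$, a kernel with $n^2$ observations matches any such series with $n$.

The square is necessary. In every dimension and for every $0<\beta<1$, we construct a countable normal mixture with $S_n\asymp n^{-\beta}$ and $W_n\asymp n^{-\beta/2}$. For $k\ge2$ it has an exponential moment. For $k=1$, no gain by a power of $n$ is possible, down to the rate $1/n$, if all moments are finite. For light tails, therefore, the advantage is a multivariate one.

Section 2 contains the lemmas. The lower bounds and examples are given in Section 3, and are related to earlier work in Section 4.

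**2. Preliminaries and notation.** Write $\|\cdot\|$ for the $L_2$ norm, $F$ for the unitary Fourier transform, and $\Psi$ for the characteristic function of $f$. The letters $c,C$ denote positive constants which may change from line to line.

Let $\varphi_j$ be the normalized Hermite functions, $e_j=2j+1$, and $H=-d^2/dx^2+x^2$. We use the classical relations (see [11])
$$H\varphi_j=e_j\varphi_j,\qquad F\varphi_j=(-i)^j\varphi_j,\qquad |\varphi_j(x)|\le Ce_j^{-1/12}. \tag{2.1}$$
For a multi-index $j$, put $\varphi_j(x)=\prod_i\varphi_{j_i}(x_i)$. A *lower set* is a finite nonempty set $\Lambda$ of multi-indices such that $j\in\Lambda$ and $j'\le j$ coordinatewise imply $j'\in\Lambda$.

Given $\Lambda$, a point $\mu$ and an invertible matrix $A$, let $\psi_j(x)=|\det A|^{1/2}\varphi_j(A(x-\mu))$. The series estimate is
$$\hat f_n=\sum_{j\in\Lambda}\hat a_j\psi_j,\qquad \hat a_j=n^{-1}\sum_{i=1}^n\psi_j(X_i).$$
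Let $P$ project orthogonally on the span of these $\psi_j$, and put
$$K=\sum_{j\in\Lambda}\psi_j^2,\qquad B=\|f-Pf\|^2,\qquad D=\int Kf.$$
Then
$$E\|\hat f_n-f\|^2=B+(D-\|Pf\|^2)/n. \tag{2.2}$$
The infimum of (2.2) over $\Lambda,\mu,A$ is $S_n$. The infimum over $\Lambda$ alone, with $\psi_j=\varphi_j$, is $S_n^0$.

The least MISE among the estimates $n^{-1}\sum_iG(x-X_i)$, $G\in L_2$, is found by minimizing at each frequency [13]:
$$W_n=(2\pi)^{-k}\int\frac{|\Psi|^2(1-|\Psi|^2)}{1+(n-1)|\Psi|^2}\,dt.$$
It is nonincreasing in $n$ and at most $\|f\|^2$. For any set $\Omega$ of finite measure $|\Omega|$, it satisfies
$$c\int_{|\Psi|^2\le1/2}\min(|\Psi|^2,1/n)\,dt\ \le\ W_n\ \le\ \frac{|\Omega|}{n}+\int_{\Omega^c}|Ff|^2dt. \tag{2.3}$$
An affine change of variable multiplies $B$, $D$, $\|f\|^2$ and $W_n$ by a common factor. In the lemmas we therefore take $\psi_j=\varphi_j$.

LEMMA 1. *Let $K_q=\sum_{j=0}^q\varphi_j^2$. For every $L\ge0$, and all $q$ and real $x$,*
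$$c(L)\,(e_q+Le_q^{1/3}-x^2)\le K_q(x)^2\le C\,\big(e_q^{1/3}+(e_q-x^2)_+\big).$$

This follows from Theorem 1.1 of Levin and Lubinsky [8]. For the Hermite weight, with $a^2=2q+2$, that theorem gives
$$K_q(x)\asymp a\max(1-|x|/a,\,a^{-4/3})^{1/2}$$
uniformly for $|x|\le a(1+La^{-4/3})$, and gives the upper bound for all $x$.

LEMMA 2. *Let $\nu_i,\nu_i'$ be measures on the nonnegative integers with $\nu_i[0,q]\le\nu_i'[0,q]$ for all $i$ and $q$. Then $(\nu_1\times\cdots\times\nu_k)(\Lambda)\le(\nu'_1\times\cdots\times\nu'_k)(\Lambda)$ for every lower set.*

PROOF. Each section of $\Lambda$ parallel to an axis is an initial segment, so the factors can be replaced one at a time. ∎

We next decompose a function by position and frequency, starting with $k=1$. For an integer $m$, let
$$x_m=\operatorname{sign}(m)|m|^{3/4},\qquad I_m=[x_{m-1},x_{m+1}],$$
and let $\lambda_m$ be the largest power of two not exceeding $(1+|m|)^{1/4}$. Then
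$$|I_m|\asymp\lambda_m^{-1},\qquad 1+x_m^2\asymp\lambda_m^6,\qquad |x^2-x_m^2|\le C\lambda_m^2\ \text{ on } I_m. \tag{2.4}$$
Choose smooth $\chi_m\ge0$, supported in $I_m$, with $\sum\chi_m^2=1$ and $|\chi_m^{(r)}|\le C_r\lambda_m^r$. On $[x_m,x_{m+1}]$ one may use the cosine and sine of a rescaled smooth step function.

A *label* is a pair $\ell=(m,T)$, where $T\ge\lambda_m$ is a power of two. Its band $J_\ell$ is $\{|t|\le T\}$ if $T=\lambda_m$, and $\{T/2<|t|\le T\}$ otherwise. Put $U_\ell u=F^{-1}1_{J_\ell}F(\chi_mu)$. Then
$$\sum_\ell\|U_\ell u\|^2=\|u\|^2,\qquad u=\sum_\ell\chi_mU_\ell u. \tag{2.5}$$
For general $k$, a label is a $k$-tuple of such pairs, and $I_m,\chi_m,J_\ell,U_\ell$ are the corresponding products. We write $|T|=T_1\cdots T_k$.

Fix $s\ge2$. Call $w:[0,\infty)^k\to[0,1]$ *admissible* if it is nondecreasing in each variable and grows by a factor of at most $2^s$ when one variable is doubled. Extend $w$ evenly in each variable, and put
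$$N_w(u)=\sum_\ell w(T)\|U_\ell u\|^2.$$
The constants in Lemmas 3–6 depend only on $k$ and $s$.

LEMMA 3. *Let $k=1$, let $w$ be admissible, and let $u=\sum u_j\varphi_j\in L_2$. Then*
$$\int w|Fu|^2dt+\sum_jw(e_j^{1/6})|u_j|^2\le CN_w(u).$$

PROOF. Let $R$ be either $F^{-1}|t|F$ or $H^{1/6}$. We must bound $\langle w(R)u,u\rangle$. Fix a multiple $r$ of 6 with $r>s$, and set
$$v_T=\sum_{m:\lambda_m\le T}\chi_mU_{m,T}u,\qquad b_T^2=\sum_{m:\lambda_m\le T}\|U_{m,T}u\|^2.$$
The supports of the $\chi_m$ have bounded overlap, so $\|v_T^{(i)}\|\le C_iT^ib_T$. Also $|x|\le CT^3$ on the support of $v_T$. Hence $\|R^rv_T\|\le CT^rb_T$ for both choices of $R$.

For $\tau=1,2,4,\dots$, let $E_\tau$ be the spectral projection of $R$ on $[\tau,\infty)$. The adjoint of the isometry in (2.5) is a contraction, so $\|\sum_{T\ge\tau}v_T\|^2\le\sum_{T\ge\tau}b_T^2$. For $T<\tau$ we have $\|E_\tau v_T\|\le C(T/\tau)^rb_T$. The Schwarz inequality gives
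$$\|E_\tau u\|^2\le C\sum_T\min\{1,(T/\tau)^{2r-1}\}\,b_T^2.$$
Now $w(t)\le w(1)+\sum_\tau(w(2\tau)-w(\tau))1_{t\ge\tau}$ for $t\ge0$. By admissibility,
$$w(1)+\sum_\tau(w(2\tau)-w(\tau))\min\{1,(T/\tau)^{2r-1}\}\le Cw(T).$$
These three inequalities prove the lemma. ∎

For $M\ge8$ and a one-dimensional label, define
$$\theta_\ell=x_m^2+T^2/M-M\lambda_m^2.$$
Let $Q_\ell$ project on the span of the $\varphi_j$ with $e_j<\theta_\ell$. The next lemma says that these functions contribute little at the position and frequency $\ell$.

LEMMA 4. *Under the hypotheses of Lemma 3, with $C$ independent of $M$,*
$$\sum_\ell w(T)\|U_\ell Q_\ell u\|^2\le(C/M)\,N_w(u).$$

PROOF. Fix $\ell$ and $j$ with $e_j<\theta_\ell$. Write $\lambda=\lambda_m$, $\kappa=e_j^{1/6}$, and
$$\Gamma=M+(T^2+\theta_\ell-e_j)/\lambda^2.$$
The definitions give
$$|x_m^2-e_j|\le\lambda^2\Gamma,\qquad t^2+x_m^2-e_j\ge\lambda^2\Gamma/8\quad(t\in J_\ell). \tag{2.6}$$
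For smooth $\eta$ supported in $I_m$, the equation $H\varphi_j=e_j\varphi_j$ and two integrations by parts yield
$$(t^2+x_m^2-e_j)\,F(\eta\varphi_j)(t)=F\big([\eta''-2it\eta'-(x^2-x_m^2)\eta]\,\varphi_j\big)(t).$$
Suppose that the $i$th derivative of $\eta$ is $O(\lambda^i)$ for every $i$. By (2.4), the same is true of the bracket divided by $\lambda T$. Also $\lambda T\le\lambda^2\Gamma^{1/2}$. Apply the identity $r$ times, starting from $\chi_m$, and then use (2.1). For $t\in J_\ell$ we obtain
$$|F(\chi_m\varphi_j)(t)|\le C_r\Gamma^{-r/2}\lambda^{-1}\kappa^{-1/2}.$$
Thus $\|U_\ell\varphi_j\|^2\le C_r\Gamma^{-r}\lambda^{-2}T/\kappa$.

By (2.4) and (2.6), $\lambda^6\le C(\kappa^6+\lambda^2\Gamma)$. Since $\kappa\ge1$, this implies $\lambda\le C\kappa\Gamma^{1/4}$. Consequently $T/\kappa\le C\Gamma$ and $w(T)\le C\Gamma^sw(\kappa)$. With $r\ge s+7$ we get
$$w(T)\|U_\ell\varphi_j\|^2\le C\lambda^{-2}\Gamma^{-6}w(\kappa).$$
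For fixed $\ell$, the sum of $\lambda^{-2}\Gamma^{-2}$ over $e_j<\theta_\ell$ is bounded. Hence, by the Schwarz inequality,
$$w(T)\|U_\ell Q_\ell u\|^2\le C\sum_{e_j<\theta_\ell}\Gamma^{-4}w(e_j^{1/6})|u_j|^2. \tag{2.7}$$

Finally fix $j$, and put $m_0=e_j^{2/3}\ge1$. We have
$$|x_m^2-e_j|\ge\big||m|-m_0\big|\max(|m|,m_0)^{1/2}\ge\big||m|-m_0\big|\,\lambda^2/2.$$
Combining this with (2.6), $\Gamma\ge M$ and $\Gamma\ge(T/\lambda)^2$ gives
$$\Gamma^{-4}\le CM^{-1}(\lambda_m/T)^2\big(1+\big||m|-m_0\big|\big)^{-2}.$$
The sum of the right side over $\ell$ is at most $C/M$. Sum (2.7) over $\ell$ and apply Lemma 3. ∎

Return to general $k$. Let $j(\ell)$ be the multi-index whose $i$th entry is the least $j\ge0$ with $e_j\ge\theta_{\ell_i}$. Call $\ell$ *active* if $j(\ell)\in\Lambda$. Only finitely many labels are active.

LEMMA 5. *There is an $M=M(k,s)$ such that, for every lower set, admissible $w$ and $u\in L_2(R^k)$,*
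$$\int w|Fu|^2dt\le C\Big(\|u-Pu\|^2+\sum_{\ell\ \mathrm{active}}w(T)\|U_\ell u\|^2\Big).$$

PROOF. Put $g=Pu$. If $\ell$ is inactive, no $j\in\Lambda$ satisfies $j\ge j(\ell)$. Hence $\prod_i(1-Q_{\ell_i})g=0$, where $Q_{\ell_i}$ acts in the $i$th variable. It follows that $U_\ell g$ is a signed sum of the terms $U_\ell\prod_{i\in I}Q_{\ell_i}g$, with $I$ a nonempty subset of $\{1,\dots,k\}$.

Apply Lemma 4 in each variable of $I$, holding the other variables and labels fixed. This gives
$$\sum_\ell w(T)\Big\|U_\ell\prod_{i\in I}Q_{\ell_i}g\Big\|^2\le(C/M)^{|I|}N_w(g).$$
For sufficiently large $M$, the inactive labels therefore account for at most half of $N_w(g)$. This quantity is finite, since $w\le1$, and so
$$N_w(g)\le2\sum_{\ell\ \mathrm{active}}w(T)\|U_\ell g\|^2.$$
By (2.5), replacing $g$ by $u$ on both sides costs a constant factor and a term $C\|u-g\|^2$. Lastly, Lemma 3 applied in each variable gives $\int w|Fu|^2\le CN_w(u)$. ∎

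This value of $M$ is used from now on. We show that the active labels are paid for in variance.

LEMMA 6. *For every $m$ and $y\in I_m$,*
$$\sum_{T:\,(m,T)\ \mathrm{active}}|T|\le CK(y).$$

PROOF. First let $k=1$ and $\Lambda=[0,q]$. If $(m,T)$ is active, then $x_m^2+T^2/M\le e_q+M\lambda_m^2$. By (2.4) this forces $\lambda_m^2\le Ce_q^{1/3}$. Hence, for a constant $L$,
$$T^2/M\le e_q+Le_q^{1/3}-y^2\qquad(y\in I_m). \tag{2.8}$$
Lemma 1 gives $T\le CK_q(y)$, and the sum over $T$ is geometric.

For general $k$, use Lemma 2. Let $\nu_i$ place mass $T_i$ at $j(m_i,T_i)$ for each $T_i$, and let $\nu_i'$ place mass $C\varphi_j(y_i)^2$ at $j$. ∎

For the examples we need one further estimate. Let $g_h$ be the centered normal density with standard deviation $h$, and let $P_q$ project on the span of $\varphi_0,\dots,\varphi_q$.

LEMMA 7. *If $u(x)=g_h(x-z)$ and $e_q>z^2$, then for every integer $r\ge1$,*
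$$\|u-P_qu\|\le C_r\Big(\frac{h^{-2}+|z|h+h^2}{e_q-z^2}\Big)^r\|u\|.$$

PROOF. The left side is at most $(e_q-z^2)^{-r}\|(H-z^2)^ru\|$. The substitution $x=z+hy$ turns $H-z^2$ into $-h^{-2}d^2/dy^2+2zhy+h^2y^2$, and turns $u$ into a multiple of $g_1$. Expand the $r$th power. ∎

**3. Lower bounds and their sharpness.** We begin with the estimate in fixed coordinates.

THEOREM 1. *For every square integrable density on $R^k$ there is a constant $c(f)>0$ such that*
$$S_n^0\ge c(f)\,W_n/(\log n)^{k/2}\qquad(n\ge2).$$
*For the standard normal density the two sides have the same order.*

PROOF. Fix $\Lambda$ and put $V=\sum_{j\in\Lambda}\prod_i(j_i+1)^{-1/2}\ge1$. By Lemmas 1 and 2, $K\ge cV$ on any fixed cube, so $D\ge c(f)V$. The quantity
$$D-\|Pf\|^2=\sum_{j\in\Lambda}\operatorname{Var}\varphi_j(X)$$
is at least $D-\|f\|^2$, and also at least $\operatorname{Var}\varphi_0(X)>0$. It is therefore at least $c(f)D$, and the MISE is at least $B+c(f)V/n$. Since $W_n\le\|f\|^2$, we may assume $V\le n$.

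Each $j\in\Lambda$ has $\prod_i(j_i+1)^{1/2}\le V$, so $\Lambda$ has at most $V^2\le n^2$ elements. Put $r=\lceil3\log n\rceil$ and
$$\Omega=\bigcup_{j\in\Lambda}\{t:\ t_i^2\le6r(j_i+1)\text{ for all }i\}.$$
Dividing $\Omega$ into the cells $6rj_i\le t_i^2\le6r(j_i+1)$, $j\in\Lambda$, shows that $|\Omega|\le Cr^{k/2}V$.

In one variable, the three-term recurrence gives
$$\|x^r\varphi_j\|^2\le(2(j+r))^r\le(2r(j+1))^r.$$
By (2.1) and Markov's inequality, $\int_{\Omega^c}|F\varphi_j|^2\le kn^{-3}$ for $j\in\Lambda$. The Schwarz inequality then gives $\int_{\Omega^c}|FPf|^2\le k\|f\|^2/n$. By (2.3),
$$W_n\le C(\log n)^{k/2}V/n+2B+2k\|f\|^2/n,$$
which proves the bound.

The standard normal density is a multiple of $\varphi_0$, so it has $S_n^0=O(1/n)$. Since $|\Psi|^2=\exp(-|t|^2)$, (2.3) gives $W_n\ge c(\log n)^{k/2}/n$ for large $n$. ∎

When the coordinates are free, $D$ need not be comparable with $V$. In the coordinates for which $\psi_j=\varphi_j$, define
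$$p(T)=\sum_{m:\,(m,T)\ \mathrm{active}}\ \int_{I_m}f.$$
Almost every point lies in at most $2^k$ of the $I_m$. Lemma 6 therefore gives
$$\sum_T|T|\,p(T)\le CD. \tag{3.1}$$
Because $f\ge0$, we have $|F(\chi_mf)|\le(2\pi)^{-k/2}\int_{I_m}f$. Also $|J_\ell|\le2^k|T|$, so $\|U_\ell f\|^2\le|T|(\int_{I_m}f)^2$. Lemma 5 now gives, for every admissible $w$,
$$\int w|Ff|^2dt\le C\Big(B+\sum_Tw(T)\,|T|\,p(T)^2\Big). \tag{3.2}$$
The next two theorems come from two choices of $w$.

THEOREM 2. *There is a constant $C_k$ such that, for every square integrable density on $R^k$ and every $n\ge1$,*
$$W_{n^2}\le C_k\,(S_n+\|f\|^2/n).$$
*In particular, if $S_n=O(n^{-\beta})$ with $0<\beta\le1$, then $W_n=O(n^{-\beta/2})$.*

PROOF. Take $s=2$, and put
$$\bar p(t)=\sum_Tp(T)\prod_i\min(1,T_i^2/t_i^2),\qquad w=\frac1{1+n\bar p}.$$
The function $\bar p$ is nonincreasing in each $|t_i|$, and is divided by at most 4 when $t_i$ is doubled. Hence $w$ is admissible. Since $\bar p(T)\ge p(T)$, we have $w(T)p(T)\le1/n$. By (3.1) and (3.2),
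$$\int w|Ff|^2dt\le C(B+D/n).$$

Let $\Omega=\{n\bar p>1\}$. Outside $\Omega$ we have $w\ge\frac12$, and
$$|\Omega|\le n\int\bar p\,dt=4^kn\sum_T|T|p(T)\le CnD.$$
Thus (2.3) gives $W_{n^2}\le C(B+D/n)$. This inequality is unchanged by an affine change of variable. Use (2.2) and take the infimum. The last assertion follows from the monotonicity of $W_n$. ∎

THEOREM 3. *Let $k=1$, $f\in L_2$, and $E|X|^s<\infty$ for some $s\ge2$. Then*
$$W_n\le C(f,s)\,n^{1/s}(S_n+1/n).$$

PROOF. Fix $q$ and the coordinate $z=(x-\mu)/\sigma$. With $L$ as in (2.8), let $I$ be the interval of those $x$ for which $z^2\le e_q+Le_q^{1/3}$. It contains the cell of every active label. Lemma 5 with $w=1$ gives
$$\|f\|^2\le C_0\Big(B+\int_If^2\Big).$$
If $B\ge\|f\|^2/(2C_0)$, then $W_n\le2C_0B$, which suffices. Otherwise $\int_If^2\ge\|f\|^2/(2C_0)$. Since $\int_If^2\le a\int_If+\int_{f>a}f^2$ for every $a>0$, it follows that $\Pr(X\in I)\ge c(f,s)$.

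Consider the quadratic polynomial
$$\Pi(x)=\sigma^{-2}\big(e_q+(L+1)e_q^{1/3}-z^2\big),$$
and let $\rho$ be the largest absolute value of its coefficients in $x$. By Lemma 1,
$$c\,\Pi\le K^2\le C(\sigma^{-2}e_q^{1/3}+|\Pi|).$$
On $I$ we have $\Pi\ge\sigma^{-2}e_q^{1/3}$, so $\sigma^{-2}e_q^{1/3}\le CD^2$.

Moreover, $\Pr(|\Pi(X)|\le\eta\rho)\to0$ as $\eta\to0$, uniformly in $\Pi$. Indeed, the polynomials $\Pi/\rho$ lie in a compact set of nonzero polynomials, and $X$ has a density. Thus, for a fixed small $\eta$, the event $\{X\in I,\ \Pi(X)>\eta\rho\}$ has probability bounded below, and $\rho\le CD^2$. We conclude that $K(x)\le CD(1+|x|)$, and hence
$$E(K(X)/D)^s\le C(f,s).$$

This ratio is affine invariant, so we may pass to the coordinate $z$. Take $\tau=n^{1/s}D$ and $w(t)=\min(1,|t/\tau|^s)$. By (3.1), $Tp(T)\le CD$. By Lemma 6, $\sum_TT^sp(T)\le C\,E[K(X)^s]\le CD^s$. The sum in (3.2) is therefore at most
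$$CD\tau^{-s}D^s=CD/n.$$
With $\Omega=[-\tau,\tau]$, (2.3) gives $W_n\le C(B+n^{1/s}D/n)$. Return to the original coordinate, use (2.2), and take the infimum. ∎

We now show that Theorem 2 is sharp, and that Theorem 3 does not extend to higher dimensions.

THEOREM 4. *For every $k\ge1$ and $0<\beta<1$ there is a square integrable countable mixture of normal densities on $R^k$ with*
$$S_n\asymp n^{-\beta},\qquad W_n\asymp n^{-\beta/2}.$$
*For $k\ge2$ it may be chosen so that $E\exp(c|X|)<\infty$ for some $c>0$, and so that the series attains the rate $n^{-\beta}$ with a shift of origin as the only change of coordinates.*

PROOF. It suffices to obtain, for large $n$,
$$B\le Cn^{-\beta},\qquad D\le Cn^{1-\beta},\qquad W_{n^2}\ge cn^{-\beta}. \tag{3.3}$$
Theorem 2 then gives $cn^{-\beta}\le W_{n^2}\le C(S_n+1/n)\le Cn^{-\beta}$. Both exact orders follow, because $\beta<1$ and $W_n$ is monotone.

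Put
$$a=2-\beta,\quad\delta=(a-1)/2,\quad b=1+\delta,\quad h_\nu=2^{-a\nu},\quad N=\lceil\log_2n\rceil.$$
In both constructions, the $\nu$th term of the mixture has norm $c\,2^{-\beta\nu/2}$. By the triangle inequality, the bound on $B$ holds provided that
$$\text{for }\nu\le N,\ P\text{ reproduces the }\nu\text{th term with relative }L_2\text{ error at most }C2^{\nu-N}. \tag{3.4}$$
Also put $\omega_\nu(t)=2^{-\nu}\exp(-h_\nu^2t^2/2)$ and $J=[1/h_N,2/h_N]$. For $t\in J$,
$$\omega_N(t)\ge c2^{-N},\qquad\sum_\nu(1+(\nu-N)^2)\,\omega_\nu(t)\le C2^{-N}. \tag{3.5}$$

*The case $k=1$.* Let $y_\nu=4^{b\nu}$ and
$$f(x)=\sum_{\nu\ge1}2^{-\nu}g_{h_\nu}(x-y_\nu).$$
Put $\gamma=4^{\delta N}\asymp n^{1-\beta}$ and $\rho=y_N+\gamma\asymp y_N$. Choose
$$q=\lceil y_N/h_N\rceil,\qquad\sigma=\rho/e_q^{1/2},\qquad z=(x-y_N)/\sigma.$$
Then $\rho\sigma^{-4}\asymp\gamma$ and $\sigma^{-2}e_q^{1/3}\asymp\gamma^{2/3}$. Furthermore,
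$$\sigma^{-2}(e_q-z^2)=\sigma^{-4}(x+\gamma)(2y_N+\gamma-x). \tag{3.6}$$
Lemma 1 gives $K(x)^2\le C\gamma\min(|x|+\gamma,\,y_N)$. Hence
$$D\le C\gamma^{1/2}\Big(\gamma^{1/2}+\sum_{\nu\ge1}2^{-\nu}2^{b\min(\nu,N)}\Big)\le C\gamma.$$

For $\nu\le N$, apply Lemma 7 in the coordinate $z$, with width $h_\nu/\sigma$ and center $(y_\nu-y_N)/\sigma$. Multiply the numerator and denominator of the ratio in that lemma by $\sigma^{-2}$. By (3.6), the ratio is at most
$$C\,\frac{h_\nu^{-2}+\gamma}{\gamma(y_\nu+\gamma)}\le C4^{-\delta(N-\nu)}.$$
Taking $r\ge1/(2\delta)$ proves (3.4).

Here $\Psi(t)=\sum\omega_\nu(t)\exp(iy_\nu t)$. In the integral $\int_J\Psi(t)\exp(-iy_Nt)\,dt$, the term $\nu=N$ contributes at least $c2^{-N}/h_N$, which tends to infinity. Integration by parts bounds each other term by $C2^{-\nu}/|y_\nu-y_N|$, so their total is bounded. The Schwarz inequality gives
$$\int_J|\Psi|^2dt\ge c4^{-N}/h_N\ge cn^{-\beta}.$$
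By (3.5), $|\Psi|^2\le C/n^2$ on $J$. The last inequality in (3.3) now follows from (2.3).

*The case $k=2$.* Let
$$f(x,y)=\sum_{\nu\ge1}2^{-\nu}g_{h_\nu}(x)\,g_1(y-\nu). \tag{3.7}$$
This density has an exponential moment. Use the coordinates $(x,y-N)$ and the lower set
$$\Lambda=\bigcup_{d=0}^{N-1}[0,q_d]\times[0,r_d],\qquad q_d=\lceil2^{\delta d}h_{N-d}^{-2}\rceil,\quad r_d=\lceil b^2d^2/2\rceil.$$

Approximate the term $\nu=N-d$ using only the $d$th box. In the first variable, Lemma 7 with $r\ge1/\delta$ bounds the relative error by $C2^{-d}$. In the second, the generating function of the Hermite polynomials shows that the normalized squared coefficients of $g_1(z+d)$ are Poisson probabilities with mean $d^2/2$. Since $b>1$, their sum beyond $r_d$ is at most $\exp(-cd^2)$. This proves (3.4).

The same generating function gives
$$\int\exp(vz)\varphi_j(z)^2dz=\exp(v^2/4)\sum_{i=0}^j\binom ji\frac{(v^2/2)^i}{i!}\le\exp\big(v^2/4+|v|(2j)^{1/2}\big).$$
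The second coordinate $Y$ of an observation has density at most $C2^{-y}$. Taking $v=-\log2$, we find $EK_{r_d}(Y-N)\le C(1+d)^22^{bd-N}$. Since $K_{q_d}\le Cq_d^{1/2}$,
$$D\le C\sum_{d<N}q_d^{1/2}(1+d)^22^{bd-N}\le C2^{(a-1)N}\sum_{d<N}(1+d)^22^{(b-a+\delta/2)d}. \tag{3.8}$$
As $b-a=-\delta$, this is at most $Cn^{1-\beta}$.

Finally, $\Psi(t,u)=\exp(-u^2/2)\sum\omega_\nu(t)\exp(i\nu u)$. The modulus of the sum is at least
$$\sum_\nu\omega_\nu(t)\cos((\nu-N)u)\ge\sum_\nu\omega_\nu(t)\big(1-(\nu-N)^2u^2/2\big).$$
By (3.5), $|\Psi|\asymp1/n$ on $J\times[-u_0,u_0]$ for a fixed small $u_0$. Thus (2.3) gives $W_{n^2}\ge c/(n^2h_N)\ge cn^{-\beta}$.

*The case $k>2$.* Multiply (3.7) by standard normal densities in the remaining variables, and use only the index zero in those variables. Only the constants in (3.3) change. ∎

COMMENT. These densities are unbounded, but the gain does not depend on that. With $a=1$, the density (3.7) is bounded. Take any $\delta>0$ and $b=1+\delta$. The same proof gives $B\le C/n$ and $W_{n^2}\ge c/n$, while (3.8) gives $D\le Cn^{2\delta}$. For this density $S_n=O(n^{-1+\epsilon})$ for every $\epsilon>0$, although every convolution kernel has MISE at least $cn^{-1/2}$.

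**4. Discussion.** The rates in [10] were improved by Walter [12] and by Greblicki and Pawlak [6]. The closest earlier comparison known to us is that of Belomestny, Comte and Genon-Catalot [1]. Working on the line with the fixed Hermite basis, they found essentially the same rates for Hermite and Fourier cut-off estimates over corresponding Sobolev-type classes. Davis [2] compared the Fourier cut-off estimate with the optimal kernel. A comparison over classes leaves open what the series can gain at a particular density. Theorems 1 and 2 bound that gain at every square integrable density, in every dimension.

Dimension-free rates for sufficiently regular densities were asserted in [10], and appear also in Greblicki [5]. Theorem 1 shows that such rates are due to the regularity assumed. At any density where the fixed series attains one, a kernel attains it too, apart from a factor $(\log n)^{k/2}$.

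The value of rescaling a Hermite expansion is known in numerical analysis. Hu and Yu [7] bound the approximation error by separate tails in position and frequency, and balance the two. The gain in Theorem 4 comes from the variance. At the point $z$, a series of order $q$ resolves frequencies up to about $(e_q-z^2)^{1/2}$. The examples place most of the probability where the resolution is low, and the sharp features where it is high. A convolution kernel must use the same resolution everywhere.

That spatially varying resolution can improve a rate is familiar from wavelet thresholding [3]. Here it is obtained from a linear estimate which, for $k=1$, has only three parameters, and Theorem 2 gives its exact limit. The density (3.7) is a discrete relative of Neal's funnel [9]. The decomposition in Section 2 follows the general phase space method described by Fefferman [4], with cells adapted to the turning points of the Hermite functions.

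The lower bounds extend to tapered estimates $\sum c_j\hat a_j\psi_j$, where the $c_j\in[0,1]$ are nonrandom, finitely supported and nonincreasing in each index. Term by term, the MISE of such an estimate is at least a quarter of that obtained by truncating to $\{j:c_j\ge\frac12\}$. If this set is empty, the MISE is at least $\|f\|^2/4\ge W_n/4$.

We have not treated coordinates or truncations selected from the data, and we do not claim that the exponent $1/s$ in Theorem 3 is best. Whether Theorem 2 holds for index sets which are not lower sets is left open.
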